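# Constant-Factor k-Median Clustering under a Fixed Number of Mergeable Aggregate Constraints on Bounded Integer Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tung, Han, Lakshmanan and Ng left two cases of constrained clustering open: existential constraints with overlapping pivot sets, and summation and averaging constraints. We treat both at once, for the sum of distances in any metric space. Suppose that every cluster must satisfy $m$ constraints $sum(A_j)\ge c_j$, with integer attribute values in $[-B,B]$ and arbitrary thresholds $c_j\ge 0$. We give a deterministic algorithm that finds at most $k$ clusters, violates no constraint, and is within a factor $f(m,B)$ of optimal. It runs in $f(m,B)$ times polynomial time. For fixed $m$ and $B$, the best earlier ratio known to us is $O(\log k)$. When the representatives are given, the guarantee also holds with upper bounds and exactly $k$ clusters. Unless P = NP, the factor must grow with $m$, and for squared distances 26 existential constraints already rule out any constant factor.

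## 1 Introduction

A clustering is often useful only if each cluster meets several requirements. A service center may need enough frequent customers, enough business customers and a high enough average order, and one customer may count toward all three. Tung et al. [THLN01] expressed such requirements by SQL aggregates and gave a heuristic for one existential constraint. They noted that overlapping pivot sets, sums and averages make even an initial solution NP-hard to find, and they left these cases open.

Let $D$ be a set of $n$ objects and $F$ a finite set of candidate representatives, both located in a metric space with distance $d$. Objects may share a location. Write $disp(Cl,rep)=\sum_{p\in Cl}d(p,rep)$. We study two problems.

**Constrained Clustering (CC):** Given $k$ and constraints $\mathcal C$, partition $D$ into *at most* $k$ nonempty clusters $Cl_i\models\mathcal C$, and choose $rep_i\in F$, so as to minimize $DISP=\sum_i disp(Cl_i,rep_i)$.

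**Constrained Assignment (CA):** Given $rep_1,\dots,rep_k$ and $\mathcal C$, partition $D$ into *exactly* $k$ nonempty clusters $Cl_i\models\mathcal C$ so as to minimize $DISP$.

The bound "at most $k$" is the usual convention for $k$-median, whereas [THLN01] asks for exactly $k$ clusters. CA is the problem that their refinement step faces once the representatives are frozen.

We show that a fixed number of constraints on bounded integer attributes costs only a constant factor in approximation. For CC the constraints must be mergeable, as defined below. The factor does not depend on $n$, $k$, the metric or the thresholds.

Section 2 defines the constraints and states the theorems, and Section 3 reviews earlier work. Section 4 studies the structure of valid clusters. Section 5 develops the algorithm, and Section 6 bounds its running time. Section 7 proves lower bounds, Section 8 discusses other constraints, and Section 9 concludes.

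## 2 Aggregate Constraints for Clustering

**Definition 1 (Aggregate System).** An *$(m,B)$-system* consists of constraints
$$\sum_{p\in Cl}p[A_j]\ \ge\ c_j\qquad(1\le j\le m),$$
where each $p[A_j]$ is an integer in $[-B,B]$ and each $c_j$ is an integer. The system is *mergeable* if all $c_j\ge0$.

In a mergeable system, a union of disjoint valid clusters is valid. Such systems express any conjunction of the following.

1. **Existential constraints.** To require $c$ objects from a pivot set, use its indicator as the attribute. Pivot sets may overlap arbitrarily. This covers $count\ge c$, $min\le c$ and $max\ge c$.
2. **Universal constraints.** Give forbidden objects the value $-1$ and the others $0$, with threshold $0$. Together with item 1, this covers $min=c$ and $max=c$.
3. **Summation constraints** $sum(A)\ge c$ with $c\ge0$.
4. **Averaging constraints** $avg(A)\,\theta\,a/r$, for $\theta\in\{<,\le,=,\ge,>\}$. Use the attributes $\pm(rA-a)$ with threshold $0$ or $1$. Here $B$ depends on $a$ and $r$.

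There is a computable function $f$ for which the following two theorems hold. Both algorithms are deterministic and run in time $f(m,B)$ times a fixed polynomial in the input size.

**Theorem 1.** For mergeable $(m,B)$-systems, one can decide whether CC is feasible and, if so, find a solution that satisfies every constraint and has $DISP\le f(m,B)\cdot OPT$.

**Theorem 2.** The same holds for CA with arbitrary $(m,B)$-systems, which include upper bounds and equalities.

## 3 Related Work

For one lower bound on cluster size, constant factors are known for facility location [Svi10, Li19] and for $k$-median [AS21]. Rösner and Schmidt [RS18] treat lower bounds on several disjoint groups under the $k$-center objective.

Averaging constraints on indicator attributes are studied as fair clustering. There, constant factors are known with additive violations [BCFN19], or in time exponential in $k$ [BFS21]. For pairwise fairness among any number of disjoint groups, Vakilian [Vak26] obtains $O(\log k)$ without violation.

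The closest result is due to Dai, Makarychev and Vakilian [DMV22, Remarks 1.4 and 1.5]. By tree embedding, they handle constraints on the counts of $t$ types of objects without violation, with ratio $O(\log k)$ in time $n^{O(t)}$. For $m$ overlapping pivot sets, $t$ can be $2^m$. For our systems, Theorem 1 removes $k$ from the ratio and $t$ from the exponent.

We borrow several ideas.

- Moving objects to unconstrained centers first is standard [BCFN19, DMV22].
- Our local search analysis adapts arguments for capacitated [KPR00, CW05] and uncapacitated [AGK+04, GT08] facility location.
- Lemma 2 is the rounding argument of Bárány and Grinberg [BG81].
- Lemma 3 is a form of bounded Graver complexity [SS03], proved in the style of [EW18].
- Section 5.4 uses the primal-dual method of Goemans and Williamson [GW95, GW97].

The main new step is Lemma 10. It shows that a region whose objects cannot be divided into valid clusters needs help from only boundedly many other regions, however large the thresholds are.

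## 4 The Structure of Valid Clusters

In Sections 4–6, $O(\cdot)$ hides computable functions of $m$ and $B$ only, and $\|\cdot\|$ is the $\ell_1$ norm. For CA we add the constraint $count\ge1$.

The *type* of an object is its attribute vector, so there are $t=O(1)$ types. The *profile* of a set counts its objects of each type. Let $\Gamma\subseteq\mathbb Z_{\ge0}^t$ consist of all vectors that satisfy the constraints, and assume $\Gamma\neq\emptyset$. Let $P$ be the convex hull of $\Gamma$. Let $\Gamma_q$ be the set of sums of $q$ members of $\Gamma$, with $\Gamma_0=\{0\}$.

A set splits into $q$ valid parts exactly when its profile lies in $\Gamma_q$. The difficulty is that $\Gamma_q$ can miss integer points of $qP$.

For example, take the 15 edges of the Petersen graph as objects, and require each cluster to contain an edge at every vertex. One third of the total profile is the average of the six perfect matchings, so the total profile lies in $3P$. But three valid clusters would form a 3-edge-coloring, and there is none.

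We use four standard facts.

**Integer hulls** [CGST86]. If an integer matrix with $t$ columns has subdeterminants at most $\Delta$ in absolute value, then for every right-hand side the integer hull is described by inequalities with integer coefficients at most $t^{2t}\Delta^t$ in absolute value.

**Integer programming** [Len83]. A program with $r$ variables can be solved in time a function of $r$ times a fixed polynomial.

Hence we can compute a description
$$P=\{y: M_jy\ge b_j,\ 1\le j\le h\},\qquad \Gamma=P\cap\mathbb Z^t,$$
in which $h$ and the entries of the $M_j$ are $O(1)$. As rows, take all nonzero integer vectors in the above range that are bounded below on $\Gamma$, and put $b_j=\min_{y\in\Gamma}M_jy$. The unit vectors are among the rows.

**Graver bases** [Gra75]. Write $u\sqsubseteq w$ if every $M_ju$ lies between $0$ and $M_jw$. There are finitely many $\sqsubseteq$-minimal nonzero integer vectors, which we call *moves*. Their norms are at most some $\gamma=O(1)$. Every integer vector $w$ is a sum of moves $g\sqsubseteq w$. In such a sum the norms add, and every subsum is $\sqsubseteq w$. We will often use the following:

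$(*)$ If $u\sqsubseteq z'-z$, then $M_j(z+u)$ and $M_j(z'-u)$ lie between $M_jz$ and $M_jz'$, for every $j$.

**The Steinitz lemma** [GS80]. Vectors in $\mathbb R^t$ of norm at most $\beta$ with sum zero can be ordered so that every partial sum has norm at most $t\beta$.

**Lemma 1.** If $x\in\Gamma_q$ and $q\ge1$, then $x$ is a sum of $q$ members of $\Gamma$, each within distance $t\gamma$ of $x/q$. Hence every rational $y\in P$ is a convex combination of members of $\Gamma$ within distance $t\gamma$ of $y$.

**Proof:** Choose the summands to minimize the sum of their squared Euclidean norms. Suppose two of them, $z$ and $z'$, differ by more than $\gamma$ in some coordinate. Decompose $z'-z$ into moves, and take a move $g$ that is nonzero in that coordinate. By $(*)$, we may replace $z,z'$ by $z+g,z'-g$. This lowers the objective by $2\langle g,z'-z-g\rangle>0$, a contradiction.

For the second claim, note that $qy\in\Gamma_q$ for some $q\ge1$. □

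**Lemma 2 (Rounding).** Given rational $y_1,\dots,y_q\in P$, we can find $z_1,\dots,z_q\in\Gamma$ with $\|\sum_{i\le r}(z_i-y_i)\|\le2t^2\gamma$ for every $r$.

**Proof:** Let $Z_i$ be the members of $\Gamma$ within distance $t\gamma$ of $y_i$. After step $r$ we hold a probability distribution on $Z_i$ for each $i\le r$, and the means of these distributions sum to $\sum_{i\le r}y_i$. An index is *decided* once its distribution is a point mass, and it is never changed afterwards.

In step $r$, add a distribution with mean $y_r$, using Lemma 1. If $u$ indices are now undecided, their probabilities satisfy $u+t$ linear equations. Pass to a basic nonnegative solution. It has at most $u+t$ nonzero entries, so at most $t$ indices stay undecided.

At the end, decide the remaining indices arbitrarily. The error in prefix $r$ comes from the at most $t$ indices undecided after step $r$. Each contributes at most $2t\gamma$. □

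**Lemma 3 (Repair).** Let $z_1,\dots,z_q\in\Gamma$ and $x\in\Gamma_q$, with $\|x-\sum z_i\|=O(1)$. Then we can find $z'_i\in\Gamma$ with $\sum z_i'=x$ and $\sum\|z_i'-z_i\|=O(1)$.

**Proof:** Put $e=x-\sum z_i$ and $\beta=\gamma+\|e\|$. Choose $z_i'\in\Gamma$ with sum $x$ to minimize $\sum\|z_i'-z_i\|$. Decompose all the differences into moves, $N$ in total. Together with $-e$, these moves sum to zero.

If $N\ge(2t\beta+1)^t$, then two of the $N+1$ partial sums in a Steinitz order coincide. This splits the vectors into two nonempty families with sum zero, one of which omits $-e$. Deleting the moves of that family keeps the total, keeps each $z_i'$ in $\Gamma$ by $(*)$, and lowers the objective. So $N=O(1)$.

To find the $z_i'$, use dynamic programming over $i$ on the partial sums of $z'_i-z_i$, which take $O(1)$ possible values. □

**Lemma 4 (Merging).** In a mergeable system all $b_j\ge0$. For $1\le q'\le q$ we have $\Gamma_q\subseteq\Gamma_{q'}$ and $qP\subseteq q'P$. If $q>t$, every integer point of $qP$ lies in $\Gamma_{q-t}$.

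**Proof:** The set $\Gamma$ is closed under addition, so a row that is bounded below on $\Gamma$ is nonnegative on it. The two inclusions follow.

By Carathéodory's theorem, an integer point of $qP$ equals $\sum_{i=0}^t\mu_iz_i$ with $z_i\in\Gamma$, $\mu_i\ge0$ and $\sum\mu_i=q$. The fractional parts of the $\mu_i$ sum to an integer $s\le t$. Remove $\lfloor\mu_i\rfloor$ copies of each $z_i$, which gives $q-s$ summands. The remainder is zero or an integer point of $sP\subseteq P$ with $s\ge1$. So the point is a sum of at least $q-t$ members of $\Gamma$. □

## 5 Clustering under Several Constraints

The algorithm first chooses representatives, and then satisfies the constraints fractionally by sharing objects. Next it connects the regions in which integrality causes a deadlock. Finally it rounds inside each region.

### 5.1 Placements

We fix a set $V$ of *sites*. For CA these are the given representatives. For CC they are the at most $k$ distinct centers of a constant-factor solution to unconstrained $k$-median [AGK+04]. We assume that the instance is feasible; Section 6 gives the test. In both problems $\sum_p d(p,V)=O(OPT)$.

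For $a:V\to\mathbb R$ with sum zero, let $|a|_d$ be the least cost of shipping its positive part onto its negative part, at cost $d(u,v)$ per unit. This quantity satisfies the triangle inequality. For $a,a'\ge0$ with equal sums, $|a-a'|_d$ is the least cost of shipping $a$ onto $a'$. Integer data admit an integer optimal plan.

**Definition 2 (Placement).** A *placement* $x$ gives each site a vector $x_v\in\mathbb R^t_{\ge0}$, and these vectors sum to the profile of $D$. It is *valid* if all $x_v\in\Gamma$ (for CA), or all $x_v\in\Gamma\cup\{0\}$ (for CC). Write $x(X)=\sum_{v\in X}x_v$. Let $W(x,y)$ be the sum over the types of the cost of shipping $x$ onto $y$.

Let $x^0$ put every object at its nearest site. Call $x$ *cheap* if $W(x^0,x)=O(OPT)$. A valid placement $z$ yields a solution of cost at most $\sum_pd(p,V)+W(x^0,z)$. So it suffices to compute a cheap valid placement.

**Lemma 5.** A cheap valid placement exists. For CC, its support can be taken inside the support of any given cheap placement $x$.

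**Proof:** For CA, take the optimal solution. For CC, send each optimal cluster to the site nearest its representative, merging clusters that meet. An object $p$ with nearest site $v$ and optimal representative $o$ travels at most $2d(v,o)\le2d(p,v)+2d(p,o)$ from $v$. This gives a cheap valid $x^*$.

Now move each $x^*_o$ to the nearest site in the support of $x$. By the same argument, this at most doubles $W(x,x^*)$. □

**Definition 3 (Shortage).** For $S\subseteq V$, the *shortage* $\delta_j(x,S)$ is the minimum of $|M_jx-a|_d$ over all $a\ge b_j\mathbf 1_S$ with the same sum as $M_jx$. Here $M_jx$ denotes the function $v\mapsto M_jx_v$.

By the triangle inequality,
$$\delta_j(x',S)\le\delta_j(x,S)+O(W(x,x')).\tag{1}$$
If $b_j\ge0$, shrinking $S$ cannot increase the shortage.

If $x$ is supported in $S$, the shortage is the least cost of filling all deficits $b_j-M_jx_v>0$ from the surpluses $M_jx_u-b_j>0$, where $u,v\in S$. Any further shipment can simply be discarded.

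### 5.2 Choosing the Representatives

We first treat a single row. Let $U$ be a set of distinct sites with supplies $a_v\ge0$ and weights $w_v\ge a_v$, and let $0<c\le\sum a_v$. For nonempty $S\subseteq U$, define

- $K(S)=\sum_vw_vd(v,S)$;
- $G(S)$, the least cost of shipping $c$ units of supply to every site of $S$, or $\infty$ if this is impossible;
- $\Phi(S)=10K(S)+G(S)$.

**Lemma 6.** The function $\Phi$ can be minimized within an absolute constant factor in polynomial time.

**Proof:** Start from a singleton, and add, drop or swap one site as long as $\Phi$ decreases. Let $S$ be a local optimum and $Q$ a global one. Write $K,G$ for the costs of $S$, and $K^*,G^*$ for those of $Q$.

Let $s(v)\in S$ and $o(v)\in Q$ be the sites nearest to $v$, at distances $d_v$ and $d_v^*$. Then
$$d(v,s(o(v)))\le d_v+2d_v^*,\qquad c\sum_{o\in Q}d(o,s(o))\le G^*+K.\tag{2}$$
For the second inequality, each unit shipped from $v$ to $o$ has $d(o,s(o))\le d(o,v)+d_v$, and $a_v\le w_v$.

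For each $s\in s(Q)$, call a nearest $o\in Q$ with $s(o)=s$ *primary*. Let $Q_1$ be the other sites of $Q$; none of them is in $S$. Put $S_0=S\setminus s(Q)$ and $S'=s(Q)\cup Q_1$. By (2),
$$G(s(Q))\le G(S')\le2G^*+K.$$
Also by (2), dropping $s\in S_0$ raises $K$ by at most $\Delta_s=2\sum_{v:s(v)=s}w_vd_v^*$, and $\sum\Delta_s\le2K^*$.

*Drops.* By linear programming duality, $G(T)$ is the maximum of $c\sum_{s\in T}\varphi_s-\sum_va_v\varphi_v$ over nonnegative 1-Lipschitz functions $\varphi$. Taking the pointwise maximum and minimum of two maximizers shows that $G$ is supermodular on the subsets of $S$. Together with local optimality, this gives
$$G-G(s(Q))\le\sum_{s\in S_0}\big(G-G(S-s)\big)\le20K^*.$$
Therefore
$$G\le2G^*+K+20K^*,\qquad H:=G+G(S')\le4G^*+2K+20K^*.\tag{3}$$

*Opening the sites of $Q_1$.* Let $u$ and $u'$ be the supplies used by optimal plans for $S$ and $S'$. Then $|u'-u+c\mathbf 1_{S_0}-c\mathbf 1_{Q_1}|_d\le H$. So there is a plan of cost at most $H$ that gives $c$ units to each $o\in Q_1$. It draws on the *spare* supply $a-u$, and on at most $c$ units from each site of $S_0$.

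Let $o$ receive $\theta_oc$ units from $S_0$, and let $H_o$ be the cost of everything it receives. We choose a test step that opens $o$. In each case $o$ takes its spare supply as planned.

- If $\theta_o=0$, add $o$. This raises $G$ by at most $H_o$.
- If $\theta_o\ge1/2$, choose $s\in S_0$ with probability proportional to the amount it gives to $o$. Swap $s$ for $o$, and forward $\theta_oc$ units from $s$. The expected rise in $G$ is at most $H_o$. Summed over all such $o$, each $s$ is chosen with total probability at most 2.
- If $0<\theta_o<1/2$, let $\sigma(o)$ be the nearest site of $S_0$ that gives to $o$. Let $e_o$ be the average distance traveled by the spare supply of $o$. Then $H_o\ge\theta_oc\,d(o,\sigma(o))+(1-\theta_o)ce_o$.

  Among the sites of this kind with the same $\sigma$, let $o'$ minimize $d(\sigma,o')+e_{o'}$. Swap $\sigma$ for $o'$, which raises $G$ by at most $H_{o'}$. For any other $o$ in the group, add $o$ and give it $\theta_oc$ units of the spare supply planned for $o'$, taken proportionally. The rise in $G$ is at most
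$$(1-\theta_o)ce_o+\theta_oc\big(d(o,\sigma)+d(\sigma,o')+e_{o'}\big)\le ce_o+2\theta_oc\,d(o,\sigma)\le2H_o.$$

In the step that opens $o$, assign to $o$ every $v$ with $o(v)=o$. Let $K_1$ and $K_1^*$ be the parts of $K$ and $K^*$ with $o(v)\in Q_1$. Each site of $S_0$ is dropped with total weight at most 3. So the expected changes in $K$ sum to at most $K_1^*-K_1+6K^*$, and those in $G$ sum to at most $2H$.

*Opening the primary sites.* For each primary $o$, swap $s=s(o)$ for $o$; if they coincide, this is the null step. By (2), the changes in $G$ sum to at most $G^*+K$.

Again assign to $o$ every $v$ with $o(v)=o$. Any other $v$ with $s(v)=s$ goes to $s(o(v))$ if that site differs from $s$. Otherwise $o(v)\in Q_1$, and $v$ goes to $o$, at distance at most $d_v+d(s,o(v))\le2d_v+d^*_v$. The changes in $K$ sum to at most
$$(K^*-K_1^*)-(K-K_1)+2K^*+K_1.$$

*Summing up.* No test step decreases $\Phi$. Count the steps for $Q_1$ twice and the primary steps once. By (3),
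$$0\le10(16K^*-K)+4H+G^*+K\le240K^*+17G^*-K.$$
Using (3) again gives $\Phi(S)\le266\,\Phi(Q)$.

For polynomial time, accept only steps that gain more than $E/|U|$, where $E=\Phi(S)/200$. This adds $E$ to both bounds in (3), $6E$ to the bound on $K$, and $67E$ to the bound on $\Phi(S)$. The ratio at most doubles. □

**Lemma 7.** We can compute a set $S\subseteq V$ and a cheap integer placement $x$, supported in $S$, with $\delta_j(x,S)=O(OPT)$ for all $j$. For CA, $S=V$. For CC, $S$ is exactly the support of $x$.

**Proof:** For CA, take $x=x^0$ and apply Lemma 5.

For CC, start with $x=x^0$ and treat the rows in turn. Let $U$ be the current support. By Lemma 5 there is a cheap valid $x^*$ with support $Q\subseteq U$. By Lemma 4, $M_jx^*\ge b_j\mathbf 1_Q\ge0$. If $b_j=0$, this already shows that $\delta_j(x,U)=O(OPT)$.

Suppose $b_j>0$. Fill the negative entries of $M_jx$ from its positive entries at least cost, and call the result $a\ge0$. Comparison with $M_jx^*$ gives $|M_jx-a|_d=O(OPT)$. Moreover, $a_v\le w_v:=\|M_j\|_\infty\|x_v\|$.

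Apply Lemma 6 with $c=b_j$. Both $K(Q)\le\|M_j\|_\infty W(x,x^*)$ and $G(Q)\le|a-M_jx^*|_d$ are $O(OPT)$. So we obtain $S\subseteq U$ with $K(S)=O(OPT)$ and
$$\delta_j(x,S)\le|M_jx-a|_d+G(S)=O(OPT).$$

Move every $x_v$ to the nearest site of $S$, at cost at most $K(S)$. By (1) and monotonicity in $S$, rows $1,\dots,j$ still have shortage $O(OPT)$. There are only $h=O(1)$ rounds, so all constants stay bounded. □

From now on, $x$ and $S$ are those of Lemma 7, and "site" means a member of $S$.

### 5.3 Sharing Objects

Each row can now be satisfied cheaply on its own, but moving an object for one row may break another. The next lemma resolves this conflict when objects may be shared fractionally. Write $\ell(E)$ for the total length of an edge set $E$.

**Lemma 8.** We can compute an edge set $E_0$ on $S$ with $\ell(E_0)=O(OPT)$, and a rational placement $y$ with $y_v\in P$ for all $v\in S$. The placement $y$ arises from $x$ by shipments inside the components of $E_0$, of total cost $O(OPT)$.

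**Proof:** For each $j$, take an integer optimal plan for $\delta_j(x,S)$. Let $E_0$ consist of all pairs used by these plans. Then $\ell(E_0)\le\sum_j\delta_j(x,S)$. The cheapest $y$ is found by one linear program, so it remains to bound its cost.

Each of the plans stays inside the components, so we can work in one component $T$. Start with $y=x$ and treat the rows in turn. Suppose that all $y_v$ are nonnegative and satisfy the rows before $j$. Take a rational optimal plan $(\pi_{uv})$ for $\delta_j(y,T)$, from surpluses to deficits.

For $\pi_{uv}>0$, put $\lambda_{uv}=M_j(y_u-y_v)$. This is the surplus of $u$ plus the deficit of $v$. Decompose a positive integer multiple of $y_u-y_v$ into moves, keep the moves with $M_jg\ge1$, and scale back. We obtain a vector $w_{uv}$ with
$$w_{uv}\sqsubseteq y_u-y_v,\qquad M_jw_{uv}=\lambda_{uv},\qquad\|w_{uv}\|\le\gamma\lambda_{uv}.$$

For all pairs at once, transfer $(\pi_{uv}/\lambda_{uv})w_{uv}$ from $u$ to $v$. Negative coordinates travel in the opposite direction. Row $j$ now holds at every site, and the cost is at most $\gamma\,\delta_j(y,T)$.

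At each site the coefficients $\pi_{uv}/\lambda_{uv}$ sum to at most 1. So the new $y_u$ is a convex combination of $y_u$ and the vectors $y_u-w_{uv}$. Likewise, the new $y_v$ is a convex combination of $y_v$ and the vectors $y_v+w_{uv}$. By $(*)$, nonnegativity and the earlier rows are preserved.

By (1), each round multiplies the total shortage by $O(1)$, and there are $O(1)$ rounds. □

### 5.4 Resolving Deadlocks

As the Petersen example shows, a component of $E_0$ may admit no valid integer placement on its sites. It must then exchange objects with other components or, in CC, give up some clusters. We encode both options as edges of one graph.

**Definition 4 (Ticket Graph).** Start from the complete graph on $S$ with lengths $d$. For CA, add nothing. For CC, order the sites by their weights $n_v=\|x_v\|\ge1$, with ties broken in a fixed way. For each $v$ except the heaviest, let $v^+$ be the nearest heavier site. Attach to $v$ a new node $\hat v$, its *ticket*, by an edge of length $n_vd(v,v^+)$.

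A ticket $\hat v$ is *usable* in a node set $X$ if $\hat v,v,v^+\in X$. Let $s(X)$ count the sites of $X$ and $r(X)$ its usable tickets, and put $q(X)=s(X)-r(X)$. The set $X$ is *good* if $x(X)\in\Gamma_{q(X)}$, and *deadlocked* otherwise.

Tickets hold no objects. If $X$ contains a site, then $q(X)\ge1$, since its heaviest site has no usable ticket.

For disjoint sets, $q(X\cup Y)\le q(X)+q(Y)$. So, by Lemma 4, **disjoint unions of good sets are good**. For CA there are no tickets. There, this inequality and the later ones between cluster counts are equalities, and Lemma 4 is never needed.

Call an edge set *feasible* if all its components are good. Every superset of a feasible edge set is feasible.

**Lemma 9.** There is a feasible edge set $E^*$ with $\ell(E^*)=O(OPT)$.

**Proof:** Let $x^*$ be a cheap valid placement with support $Q\subseteq S$, and put $W^*=W(x,x^*)$. Take the pairs used by an integer optimal plan from $x$ to $x^*$. Their length is at most $W^*$. For CA this edge set suffices.

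For CC, note that $\sum_vn_vd(v,Q)\le W^*$. Join every site to its nearest site of $Q$. This adds length at most $W^*$ and divides $S$ into groups, each with one site $o$ of $Q$.

For every $v$ except the heaviest of its group, add the edges $v\hat v$ and $vv^+$. If $v'$ is the next heavier site of the group, then
$$d(v,v^+)\le n_vd(v,v^+)\le n_vd(v,o)+n_{v'}d(v',o).$$
So these edges have total length at most $4W^*$.

Each component $X$ now has $x(X)=x^*(X)\in\Gamma_{|X\cap Q|}$ and $q(X)\le|X\cap Q|$. Hence it is good. □

Call a node set *whole* if no edge of $E_0$ leaves it. If $X$ is whole and contains a site, then $x(X)=y(X)\in s(X)P$. If $X$ is also good, then
$$x(X)\in\Gamma_{s(X)-\min(t,\,r(X))}.\tag{4}$$
For $r(X)\le t$ this is the definition of a good set, and otherwise it follows from Lemma 4. Thus such a set never needs more than $t$ tickets.

**Lemma 10 (Bounded Help).** There is a constant $\kappa=O(1)$ with the following property. Let $X_0,X_1,\dots,X_N$ be disjoint whole sets with union $X$. If $X_1,\dots,X_N$ and $X$ are good, then $X_0$ together with at most $\kappa$ of the other sets is good.

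**Proof:** If $X_0$ has no site, it is good already. Otherwise choose $\rho=\min(t,r(X))$ usable tickets of $X$. Let $Y$ be $X_0$ together with the at most $3t$ sets that contain the corresponding nodes $\hat v,v,v^+$. Let $J$ index the remaining sets, and put
$$q=q(Y)+\sum_{i\in J}q(X_i).$$
Then $1\le q\le s(X)-\rho$. By (4) and Lemma 4, $x(X)\in\Gamma_q$.

Since $Y$ is whole, $x(Y)\in s(Y)P\subseteq q(Y)P$. Apply Lemma 2 to $q(Y)$ copies of $x(Y)/q(Y)$. This gives $q(Y)$ members of $\Gamma$ whose sum is within $O(1)$ of $x(Y)$. For $i\in J$, write $x(X_i)$ exactly as a sum of $q(X_i)$ members of $\Gamma$.

We now have $q$ members of $\Gamma$ whose sum is within $O(1)$ of $x(X)$. By Lemma 3, changing $O(1)$ of them makes the sum exact.

Let $Y'$ be $Y$ together with those $X_i$ in which a vector changed. The unchanged sets still have exact sums, so the vectors belonging to $Y'$ sum to $x(Y')$. There are at least $q(Y')\ge1$ of these vectors. Hence $Y'$ is good. □

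**Lemma 11.** We can compute an edge set $E_1$ such that $E_0\cup E_1$ is feasible and $\ell(E_1)=O(OPT)$.

**Proof:** Start with the edges $E_0$, and with variables $\omega_X=0$ for all node sets $X$. The *load* of an edge is the sum of $\omega_X$ over the sets $X$ that it leaves.

While some component is deadlocked, raise $\omega_X$ at unit rate for all deadlocked components. When the load of an edge between two components reaches its length, add that edge. The set of all nodes is good, so this process ends.

Then examine the added edges in reverse order, and delete each one whose removal keeps the edge set feasible. Let $E_1$ be the added edges that survive.

A deadlocked set is not a union of components of $E^*$, so some edge of $E^*$ leaves it. No load exceeds the length of its edge. Hence $\sum_X\omega_X\le\ell(E^*)$. On the other hand, $\ell(E_1)=\sum_X\omega_X\deg(X)$, where $\deg(X)$ counts the edges of $E_1$ leaving $X$. It therefore suffices to show that, at every moment, the deadlocked components have average degree at most $\kappa+2$.

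Fix a moment and contract the current components, all of which are whole. The edges of $E_1$ added later form a forest on them. The union of each tree of this forest is good.

No edge $e$ splits its tree into two good parts. If it did, the edges present at this moment, together with $E_1-e$, would be feasible. All of these edges were present when $e$ was examined, so $e$ would have been deleted.

Consider a tree with $a\ge1$ deadlocked nodes, and let $X_0$ be their union. Lemma 10 supplies at most $\kappa$ good nodes. The smallest subtree containing these and the deadlocked nodes has a good union. Any edge outside this subtree would split the tree into two good parts, so the subtree is the entire tree.

Thus at most $\kappa$ leaves are good, and all other good nodes have degree at least 2. The degrees of the deadlocked nodes therefore sum to at most $2a+\kappa\le(\kappa+2)a$. □

### 5.5 Rounding

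**Proof of Theorems 1 and 2:** Let $X$ be a component of $E_0\cup E_1$ that contains a site. It is whole and good. Let $\ell_X$ be the length of its edges, and let $W_X$ be the cost of the shipments of Lemma 8 inside it.

Choose $\min(t,r(X))$ usable tickets and close their sites. Let $X'$ be the remaining sites of $X$. By (4), $x(X)\in\Gamma_{|X'|}$.

From a closed site $v$, follow $v,v^+,v^{++},\dots$ until a site of $X'$ is reached. Weights do not decrease along this chain, and the edges of the chosen tickets belong to $X$. Hence $n_vd(v,X')\le\ell_X$.

Move every $y_v$ to the nearest site of $X'$, and call the result $y'$. By Lemma 4, $y'_v\in P$ for $v\in X'$. Since $d(\cdot,X')$ is 1-Lipschitz, this step costs
$$\sum_{v\in X\cap S}\|y_v\|d(v,X')\le\sum_{v\in X\cap S}n_vd(v,X')+W_X\le t\ell_X+W_X.$$

Walk around a spanning tree of the sites of $X$, and list $X'$ as $v_1,\dots,v_q$ in order of first visit. Then $\sum_i d(v_i,v_{i+1})\le2\ell_X$. Apply Lemma 2 in this order, and then Lemma 3. We obtain vectors $z_{v_i}\in\Gamma$ with sum $x(X)$, such that every prefix sum of $z-y'$ has norm $O(1)$. Shipping these prefix sums between consecutive sites turns $y'$ into $z$ at cost $O(\ell_X)$.

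Set $z_v=0$ at all other sites of $V$; for CA there are none. Then $z$ is valid, and
$$W(x,z)=O\Big(\sum_X(\ell_X+W_X)\Big)=O(OPT).$$
So $z$ is a cheap valid placement, as required. The running time is bounded in the next section. □

## 6 Scaling the Algorithm

By Lemma 1, membership in $\Gamma_q$ is an integer program with $O(1)$ variables, one for each member of $\Gamma$ near $x/q$. This decides whether a set is good. It also decides feasibility: the profile of $D$ must lie in $\Gamma_k$ for CA, and in $\Gamma$ for CC.

Lemma 11 makes polynomially many such tests. The other steps are the $h$ local searches, transportation problems, linear programs and the dynamic program of Lemma 3. Only the multiplicative constants in their running times depend on $m$ and $B$. This gives the time bound in Theorems 1 and 2.

Once the sites are known, the database is scanned only twice. The first scan counts the objects of each type at each site. These at most $kt$ counts play the role of the micro-clusters of [THLN01], and all of Section 5 uses only them and the distances between sites. The second scan sends objects to clusters according to an integer optimal plan from $x^0$ to $z$.

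## 7 Hardness Analysis

**Theorem 3.** It is NP-hard to approximate CC for mergeable systems within the following factors.

(a) $n^{1-\varepsilon}$, for any $\varepsilon>0$, if either $m$ or $B$ is unrestricted.

(b) $\Omega(\log m)$, for every sufficiently large fixed number $m$ of existential constraints.

(c) $n^{\varepsilon(z)}$, for some $\varepsilon(z)>0$, with 26 existential constraints, if distances in $DISP$ are raised to a fixed power $z>1$.

**Proof:** (a) Take an instance of Set Splitting or Partition [GJ79] with $r$ items. For Set Splitting, require one item from each set. For Partition, require at least half of the total value.

Let $k=2$, and take two locations at distance 1. Put the items at one location, and put $N$ *blank* objects, with all attributes zero, at each location. A yes-instance has cost at most $r$. A no-instance admits only one cluster, of cost at least $N$. Take $N=r^{\lceil2/\varepsilon\rceil}$.

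(b), (c) Consider formulas with three distinct variables in each clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails an $\varepsilon_0$ fraction of the clauses [Fei98].

*Construction.* Let the incidence graph have $\mu$ edges, and fix integers $\rho,L\ge1$. Color the edges so that edges of equal color are at distance at least $\rho$. Greedy coloring uses $2^{O(\rho)}$ colors. For $\rho=1$, five colors suffice by König's theorem.

Replace each edge by a path of $L$ unit edges. Use the shortest-path metric, let $F$ be the vertex set, and put $k=|F|$. At every vertex, place one *anchor* and $N=\lceil\mu(\rho L)^z\rceil$ blanks. On the path of each edge $e$, place $L$ *markers* with the color of $e$, one at each vertex except the clause end.

Each anchor *needs* certain sets of colors.

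- An internal anchor of $e$ needs the singleton of the color of $e$.
- A clause anchor needs the set of the colors of its three edges.
- A variable anchor needs the pair of colors of $e$ and $e'$, for each positive occurrence $e$ and each negative occurrence $e'$.

One pivot set consists of all anchors. For each set $Z$ of one to three colors, another consists of the markers with color in $Z$ and the anchors that do not need $Z$. All thresholds are 1. Thus $m=2^{O(\rho)}$, and $m=26$ for five colors. A cluster with exactly one anchor is valid if and only if it has a marker from every color set that this anchor needs.

*Satisfiable formulas.* For every true literal, shift the markers of its path one step toward the clause. This gives a valid cluster at every vertex, at total cost at most $\mu L$.

*The other formulas.* Consider a solution of cost less than $N$. Every vertex must be a representative. So there are $k$ clusters, each with exactly one anchor.

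Call a cluster *wide* if its diameter is at least $\rho L$. Such a cluster costs at least $(\rho L/2)^z$. Call an edge *spoiled* if an anchor on its path, ends included, lies in a wide cluster. A wide cluster spoils at most five edges. If an anchor on the path of $e$ lies in a cluster that is not wide, every marker of the color of $e$ in that cluster belongs to $e$.

Set a variable to true if and only if the cluster of its anchor holds a marker of each of its negative edges. Take a clause with no spoiled edge. Its cluster holds a marker of one of its edges $e$. The clusters of the internal anchors of $e$ hold the other $L-1$ markers, so the variable's cluster holds none.

If $e$ is negative, the variable is therefore false. If $e$ is positive, the needs of the variable force a marker of every negative edge, so the variable is true. Either way the clause is satisfied.

Hence at least $\varepsilon_0\mu/3$ edges are spoiled, and at least $\varepsilon_0\mu/15$ clusters are wide. The ratio between the two cases is at least
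$$\frac{\varepsilon_0}{15}\Big(\frac\rho2\Big)^zL^{z-1}.$$
For (b), take $z=L=1$ and $\rho=\Theta(\log m)$, repeating constraints if necessary. For (c), take $\rho=1$ and $L=\mu$, so that $n=O(\mu^{z+3})$. □

## 8 Discussion: Real Attributes and Upper Bounds

**Real attributes.** Theorem 1 applies to real values if a small error in the constraints is allowed. For $avg(A)\ge c$, with values and $c$ in $[0,1]$, use the attribute $\lceil(A-c)/\varepsilon\rceil$ and threshold 0. For $sum(A)\ge c$, with values in $\{0\}\cup[1,R]$ and $c\ge0$, use $\lceil A/\varepsilon\rceil$ and threshold $\lceil c/\varepsilon\rceil$.

Every valid cluster remains valid after these changes. The output has averages at least $c-\varepsilon$ and sums at least $c/(1+\varepsilon)$, and it meets existential constraints exactly. Its cost is within a factor of the original optimum that depends only on $m$, $\varepsilon$ and $R$.

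**What is not covered.** When the representatives are free, we do not handle upper bounds on counts, or the requirement of exactly $k$ clusters. The first contains uniform capacitated $k$-median, for which the best published ratio known to us is $O(\log k)$; see [Vak26]. The second contains clustering into parts of equal size. Neither theorem covers the comparator $\ne$.

## 9 Conclusions

For a fixed number of mergeable constraints on bounded integer attributes, clustering into at most $k$ clusters has a constant-factor approximation with no violation. This covers overlapping existential constraints and lower bounds on sums with arbitrary nonnegative thresholds, together with averaging constraints with fixed rational thresholds. Unless P = NP, the result fails if $m$ or $B$ is unrestricted, or if distances are raised to any power above one.

The function $f$ given by our proof is enormous, and we make no claim about performance in practice. Narrowing the gap between it and the lower bound $\Omega(\log m)$ is a natural next problem.
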